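\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\hF}{\hat F}
\newcommand{\dto}{\stackrel{d}{\to}}

\begin{document}

\title{Truncating with a Short Observation Period:\\ A Phase Transition for the Efron--Petrosian Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many registers record a duration only if it ends during an observation period of length $s$. We determine how short this period may be, relative to the size $n$ of the latent sample, when the distributions of the durations and of the birth dates are both unknown. The nonparametric maximum likelihood estimator exists once $ns^2$ exceeds an explicit multiple of $\log n$. Throughout this range, its logarithmic error is asymptotically a Brownian motion in age, multiplied by $(12/(ns^3))^{1/2}$. Three regimes follow. If $ns^3\to\infty$, the estimator is asymptotically Gaussian with rate $\sqrt{ns^3}$ and attains the local minimax bound. If $ns^3$ has a positive finite limit, it converges to the true distribution tilted by the exponential of a Brownian motion. If $ns^3\to0$, it concentrates on a single random age, which follows an arcsine law. In the last two regimes no estimator is consistent. A confidence band with a closed-form standard error is valid in all three.
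\end{abstract}

\section{Introduction}

A register of insolvencies, divorces or diagnoses is typically kept for a few years, whereas the durations it reports extend over decades. Few events at a certain age may then mean that durations rarely end at this age, or that few units were born in the corresponding year. The two explanations can be told apart only by following one birth cohort through different ages, and the register follows each cohort only for the length $s$ of its observation period.

Wei{\ss}bach and Wied (2020) ask how much this double truncation costs in large samples. They take a latent sample of size $n$, born during a period of length $G$, and use the smallness of $s$ relative to $G$ to approximate the data by a Poisson process. For Exponential durations and Uniform births they find a moderate increase in the standard error. Uniform births, however, rule out the second explanation by assumption. We answer their question without either distributional assumption, and we let $s$ tend to zero.

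The standard estimator is then the nonparametric maximum likelihood estimator (NPMLE) of Efron and Petrosian (1999). Its large sample theory is due to Shen (2010) and de U\~na-\'Alvarez and Van Keilegom (2021), following Woodroofe (1985) for one-sided truncation. These results are for a fixed design, and the double-truncation variance has no closed form from which the role of $s$ could be read. Vardi (1985) and Xiao and Hudgens (2019) characterise existence for a given data set, and Bamio and de U\~na-\'Alvarez (2026) report degenerate estimates in simulations. Related problems with short-range comparisons are the Bradley--Terry model on band graphs, where Chen (2023) bounds the error by effective resistances, and entropic transport with decreasing regularisation, where Mordant (2024) obtains pointwise Gaussian limits. We know of no earlier limit theory for a shrinking observation period.

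Here, we show that three different quantities govern the problem. The number of observations is of order $ns$, existence of the NPMLE is decided by $ns^2$, and the information is of order $ns^3$. For $s=n^{-\beta}$ the result reads as follows.
\begin{center}
\begin{tabular}{ll}\hline
$0<\beta<1/3$ & the NPMLE is asymptotically Gaussian and efficient\\
$\beta=1/3$ & it converges to a random distribution with a density\\
$1/3<\beta<1/2$ & it exists uniquely, but converges to a random point mass\\
$1/2\le\beta<1$ & it fails to exist uniquely\\ \hline
\end{tabular}
\end{center}
In the second and third rows the estimator is inconsistent, so the likelihood cannot be expanded around the true distribution. We expand it separately near each age. In the third row the second-order terms, added in absolute value, would swamp the linear term. The main work is to show that they are nearly independent and, by a reflection symmetry, nearly centred.

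\section{Model and Result}

\subsection{Sample Selection}

The design is that of Wei{\ss}bach and Wied (2020). The latent sample consists of $n$ independent copies of $(\widetilde X,\widetilde T)$, where $\widetilde X$ is the duration and $\widetilde T$ is the age at the beginning of the observation period.
\begin{enumerate}[label=(A\arabic*),leftmargin=1.2cm]
\item $\widetilde X$ and $\widetilde T$ are independent. $\widetilde X$ has distribution $F$ with density $f$ on $[0,\infty)$, and $\widetilde T$ has density $g$ on $[0,G]$.
\item For some $G_1>G$, $f$ is positive and Lipschitz on $[0,G_1]$, and so is $g$ on $[0,G]$.
\item A unit is observed if and only if $\widetilde T\le\widetilde X\le\widetilde T+s$.
\item $s=s_n$ satisfies $ns\to\infty$, and $s(\log n)^a\to0$ for every $a>0$.
\end{enumerate}
The observations are $(X_i,T_i)$, $i=1,\dots,M$. We call the $X_i$ \emph{atoms} and the intervals $I_i:=[T_i,T_i+s]$ \emph{windows}. No duration above $G+s$ is seen, so the target is $F_s$, the distribution $F$ conditioned on $[0,G+s]$. Its limit $F_0$ is $F$ conditioned on $[0,G]$. We use the same letter for a distribution and its distribution function, and write w.h.p.\ for ``with probability tending to one''.

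The selection probability $\alpha$ is $O(s)$, and the total variation distance between $Bin(n,\alpha)$ and $Poi(n\alpha)$ is at most $\alpha$ (Barbour and Hall, 1984). The Poisson approximation of Wei{\ss}bach and Wied is therefore asymptotically exact under (A4). In all proofs we may, and do, take the data to be a Poisson process with intensity $nf(x)g(t)$ on $\{0\le t\le G,\ t\le x\le t+s\}$.

\subsection{Estimator and Confidence Band}

The NPMLE $\hF$ maximises $\prod_i A\{X_i\}/A(I_i)$ over the probability measures $A$ whose support is the set of atoms. We say that it \emph{exists} if there is a unique maximiser. Define the sizes of the forward and backward risk sets,
\[
R(a):=\#\{i:T_i\le a<X_i\},\qquad R'(a):=\#\{i:X_i<a\le T_i+s\}.
\]

\begin{lemma}\label{crit}
For distinct atoms, $\hF$ exists if and only if $R\ge1$ at every atom but the largest and $R'\ge1$ at every atom but the smallest.
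\end{lemma}

\begin{theorem}\label{exist}
Assume (A1)--(A4) and let $h_*:=\min_{[0,G]}fg$. The probability that $\hF$ exists tends to one if $\liminf h_*ns^2/\log n>1$, and to zero if $\limsup h_*ns^2/\log n<1$.
\end{theorem}

Both proofs are in Appendix \ref{appexist}. For $t\in[0,G]$ let
\[
Z_n(t):=\log\frac{\hF[t,t+s]}{\hF[0,s]}-\log\frac{F[t,t+s]}{F[0,s]}
\]
be the error made in comparing age $t$ with age $0$. With a standard Brownian motion $W$, put
\[
\sigma_n^2:=\frac{12}{ns^3},\qquad \tau(t):=\int_0^t\frac{du}{f(u)g(u)},\qquad B(t):=W(\tau(t)).
\]

\begin{theorem}\label{main}
Assume (A1)--(A4) and that $\hF$ exists w.h.p.
\begin{itemize}
\item[(i)] $Z_n/\sigma_n\dto B$ in the supremum norm on $[0,G]$.
\item[(ii)] Let $\tilde F$ be the distribution on $[0,G+s]$ with density proportional to $f(x)e^{Z_n(x\wedge G)}$. If $ns^2\ge\log^{10}n$, then $\|\hF-\tilde F\|_\infty=O_p(\log^2n/\sqrt{ns^2})$.
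\end{itemize}
The same holds under sequences $f_n\to f$, $g_n\to g$ that converge uniformly on the intervals in (A2) and have bounded Lipschitz constants there.
\end{theorem}

Part (i) does not require $\sigma_n\to0$. The proof is the subject of Section \ref{theory}. For a function $b$ on $[0,G]$ write $(\Gamma b)(x):=\int_0^x(b-\int b\,dF_0)\,dF_0$.

\begin{theorem}\label{phases}
Assume (A1)--(A4).
\begin{itemize}
\item[(i)] If $ns^3\to\infty$, then $(\hF-F_s)/\sigma_n\dto\Gamma B$ in the supremum norm.
\item[(ii)] If $\sigma_n\to\sigma\in(0,\infty)$, then $\hF$ converges in distribution, in the supremum norm, to the random distribution on $[0,G]$ with density proportional to $fe^{\sigma B}$.
\item[(iii)] If $ns^3\to0$ and $\hF$ exists w.h.p., then $\hF$ converges in distribution, in the weak topology, to the point mass at $x^*:=\arg\max_{[0,G]}B$, and
\[
\PP\{x^*\le x\}=\frac2\pi\arcsin\sqrt{\tau(x)/\tau(G)}.
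\]
\end{itemize}
\end{theorem}

\begin{proof}
In (i) and (ii), (A4) gives $ns^2\ge\log^{10}n$ for large $n$. So $\hF$ exists w.h.p., and $\|\hF-\tilde F\|_\infty=O_p(\sigma_n\sqrt s\log^2n)=o_p(\sigma_n)$. Part (ii) follows by continuous mapping. For (i), expanding the exponential gives
$\tilde F-F_s=\Gamma Z_n+O(\|Z_n\|_\infty^2+s\|Z_n\|_\infty)$.

For (iii), pass to versions with $Z_n/\sigma_n\to B$ uniformly, almost surely. The maximiser $x^*$ is unique. Given $\varepsilon>0$, there are $\eta>0$ and an interval $U$ around $x^*$ on which $B$ exceeds $\max_{|t-x^*|\ge\varepsilon/2}B(t)$ by $2\eta$. For large $n$, each $[t,t+s]$ with $t\in U$ then has at least a constant times $e^{\eta\sigma_n}$ the $\hF$-mass of each $[t,t+s]$ with $|t-x^*|\ge\varepsilon/2$. There are at least $|U|/(3s)$ disjoint intervals of the first kind, and $O(1/s)$ of the second kind cover all ages farther than $\varepsilon$ from $x^*$. As $\sigma_n\to\infty$, the mass of those ages vanishes. The formula is L\'evy's arcsine law for the maximiser of $W$.
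\end{proof}

The last step is the mechanism by which a diffusion in a Brownian potential localises (Brox, 1986). Here the potential is the estimation error. Its scale can be estimated even when $F$ cannot.

\begin{corollary}\label{band}
Let $M_j:=\#\{i:(j-1)s<T_i\le js\}$ and $\hat\sigma^2:=12\sum_{1\le j\le G/s}(M_j+1)^{-1}$. Under the assumptions of Theorem \ref{main}, $\|Z_n\|_\infty/\hat\sigma\dto\max_{[0,1]}|W|$. Hence, with $z$ a quantile of this limit, $e^{\pm z\hat\sigma}\hF[t,t+s]/\hF[0,s]$ is an asymptotically exact simultaneous confidence band for $F[t,t+s]/F[0,s]$.
\end{corollary}

\begin{proof}
$M_j$ is Poisson with mean $m_j=ns^2(fg)(js)(1+O(s))$, and $ns^2\to\infty$ by Theorem \ref{exist}. The variable $m_j/(M_j+1)$ tends to one in probability and has mean $1-e^{-m_j}$, so it tends to one in $L^1$, uniformly in $j$. Thus $\hat\sigma^2/\sigma_n^2\to\tau(G)$ in probability.
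\end{proof}

\subsection{Comparison with Other Estimators}

No other estimator does better, even if $n$ is known. Decrease $G_1$ so that $F(G_1)<1$. For $b\in C^1[0,G]$ with $b(0)=0$, extended linearly beyond $G$, and for $\sigma_n\to0$, define the local alternatives
\[
f^{b}:=c_nfe^{\sigma_nb}\ \text{ on }[0,G_1],\qquad g^{b}(t):=g(t)\frac{F[t,t+s]}{F^{b}[t,t+s]}.
\]
Here $c_n\to1$ makes $g^b$ a density, and the remaining mass of $f^b$ is placed above $G_1$.

\begin{theorem}\label{opt}
Assume (A1)--(A4).
\begin{itemize}
\item[(i)] If $\liminf ns^3<\infty$, there is a second fixed pair of densities satisfying (A2) such that no estimator of $F_0$ is consistent under both pairs.
\item[(ii)] If $ns^3\to\infty$, then for every estimator $\check F$ and every bounded, continuous, nondecreasing $\phi\ge0$,
\[
\sup_{\mathcal B\ \mathrm{finite}}\ \liminf_{n\to\infty}\ \max_{b\in\mathcal B}\ \E_b\,\phi\big(\|\check F-F^b_s\|_\infty/\sigma_n\big)\ \ge\ \E\,\phi(\|\Gamma B\|_\infty),
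\]
with equality for $\check F=\hF$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) For a small fixed $\eta\ne0$ let $c_\eta:=\int g(t)e^{-\eta t}dt$. Take $c_\eta f(x)e^{\eta x}$ on $[0,G_1]$, completed to a density, and $g(t)e^{-\eta t}/c_\eta$. This changes $F_0$, but multiplies the intensity only by $e^{\eta(x-t)}=1+O(s)$. The likelihood ratio of Poisson processes with intensities $\nu_1$ and $\nu_0$ has, under $\nu_0$, the second moment
\begin{equation}\label{chi}
\exp\int(d\nu_1/d\nu_0-1)^2\,d\nu_0 .
\end{equation}
Here this is $\exp O(ns^3)$. Along a subsequence the second model is therefore contiguous to the first, which proves (i).

(ii) The $T_i$ have the same intensity $ns(fg+o(1))$ for all $b$. With $b_i:=b(X_i)-\E(b(X_i)\mid T_i)$, the log-likelihood ratio is thus $\sum_i\{\sigma_nb_i-\log\E(e^{\sigma_nb_i}\mid T_i)\}$. Uniformly in $i$, we have $b_i=O(s)$ and $\E(b_i^2\mid T_i)=s^2(b'(T_i)^2+o(1))/12$. So the ratio equals
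\[
\sigma_n\sum_ib_i-\tfrac12\|b\|^2+o_p(1),\qquad \|b\|^2:=\int_0^G(b')^2fg,
\]
where the first term is linear in $b$ and asymptotically $N(0,\|b\|^2)$. This is local asymptotic normality, indexed by a dense subspace of the Cameron--Martin space of $B$. Also $(F^b_s-F_s)/\sigma_n\to\Gamma b$ uniformly. In this situation the minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) bounds the left side from below by the expected loss of the Gaussian element $\Gamma B$. Theorem \ref{phases}(i) holds under each $(f^b,g^b)$, by the last sentence of Theorem \ref{main}, and this gives equality for $\hF$.
\end{proof}

\section{Likelihood Approximation}\label{theory}

From now on, except in Sections \ref{appl} and \ref{disc}, time is measured in units of $s$, so that windows have length one. Put
\[
L:=G/s,\qquad k:=ns^2,\qquad p(x):=f(sx),\qquad q(t):=g(st).
\]
Then $\sigma_n^2=12/(ks)$ is of order $L/k$. The functions $p$ on $[0,L+1]$ and $q$ on $[0,L]$ are bounded away from $0$ and $\infty$ and have Lipschitz constants $O(s)$. Let $P,Q$ be the measures with these densities, $v(t):=P[t,t+1]$ and $w(x):=Q[x-1,x]$. The data are a Poisson process $N$ with intensity $\nu=kP\otimes Q$ on $\{0\le t\le L,\ t\le x\le t+1\}$. Its marginals $N^X,N^T$ have intensities $\nu^X=kwP$ and $\nu^T=kvQ$, so that
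\[
\mu:=N^X/(kw),\qquad \kappa:=N^T/(kv)
\]
have means $P$ and $Q$. The \emph{reflection at $a$} is $(x,t)\mapsto(2a-x,2a-1-t)$. It mirrors the atoms, the windows and $\hF$, and it exchanges $R$ and $R'$. Reflection at $(L+1)/2$ gives a model of the same type.

Throughout, $n$ is large. The constants $c,C>0$ depend neither on $n$ nor on the location, and depend on $p,q$ only through the bounds just listed. Under the hypothesis of Theorem \ref{main}, Theorem \ref{exist} gives $k\ge c\log n$. Set
\[
\gamma:=\min(k^{1/10},\log n),\qquad\delta:=\gamma/\sqrt k,\qquad r:=\lceil\gamma^2\rceil,\qquad\ell:=\lceil\log^{11}n\rceil .
\]
Then $\ell\le Ck^{11}$, and $e^{-c\gamma^2}$ tends to zero faster than any power of $k$. By (A4), every power of $\log n$ is $o(L)$.

\begin{definition}
An integer $a\in[4,L-4]$ is \emph{good} if $|N-\nu|$ is at most $k\delta$ on every rectangle in $[a-4,a+4]^2$, that is, $|N(I\times J)-\nu(I\times J)|\le k\delta$ for all intervals $I,J\subset[a-4,a+4]$. The number of points in this square is $N_a$.
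\end{definition}

The empirical distribution function of $m$ independent, identically distributed points in the plane deviates somewhere by more than $y/\sqrt m$ with probability at most $Ce^{-cy^2}$ (Kiefer and Wolfowitz, 1958). Together with Bernstein's inequality for $N_a$, this gives
\begin{equation}\label{bad}
\PP\{a\text{ is not good}\}\le Ce^{-c\gamma^2}.
\end{equation}
Let $a$ be good. Then $N_a\le Ck$, and $R,R'\ge ck$ on $[a-3,a+3]$, because both count points in rectangles. For intervals $I\subset[a-3,a+3]$, integration by parts gives
\begin{equation}\label{parts}
\Big|\int_I\phi\,d(N^T-\nu^T)\Big|\le Ck\delta\,\big(\sup|\phi|+\text{variation of }\phi\big),
\end{equation}
and likewise for $N^X$. In particular $\mu(I)=P(I)+O(\delta)$ and $\kappa(I)=Q(I)+O(\delta)$.

\subsection{Likelihood Equations}

A \emph{configuration} is any finite set of points with $t\le x\le t+1$ and distinct atoms. If its NPMLE exists, let $V(t):=\hF[t,t+1]$ and $\pi_i:=\hF(\cdot\mid I_i)$. The likelihood equations state that, for every atom $x$,
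\begin{equation}\label{score}
\sum_i\pi_i\{x\}=1,\qquad\text{so that}\qquad \pi_i\{x\}=\frac{1/V(T_i)}{\sum_{i':x\in I_{i'}}1/V(T_{i'})}\quad\text{if }x\in I_i.
\end{equation}
Let $d(x)$ be the number of windows containing $x$. A configuration is \emph{admissible at $j$} if $\hF$ exists and there are atoms below $j-3$ and above $j+3$. For such a configuration, and with the kernel $K(y):=2(1-|y|)_+^3$, define
\[
\xi_j:=\log\frac{K*\hF(j+\frac12)}{K*\hF(j-\frac12)},\qquad
\Lambda_j:=\sum_{|X_l-j|\le3}\Big(\frac1{R(X_l)}+\frac1{R'(X_l)}\Big).
\]
This particular kernel arises from linearising the likelihood equations, see \eqref{lin2}.

\begin{lemma}\label{apriori}
If $\hF$ exists, the following hold.
\begin{itemize}
\item[(i)] $\sum_{a-1<T_i\le a}\pi_i(a,\infty)=R(a)$ for every real $a$.
\item[(ii)] For $t<t'$, whenever the sums are finite,
\[
V(t)\le V(t')\exp\sum_{t\le X_l<t'}\frac1{R(X_l)},\qquad V(t')\le V(t)\exp\sum_{t+1<X_l\le t'+1}\frac1{R'(X_l)}.
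\]
\item[(iii)] Under admissibility at $j$, we have $\Lambda_j\le2N_j$ and $|\xi_j|\le\Lambda_j+\log16$, and $|\log(d(x)\pi_i\{x\})|\le\Lambda_j$ for all atoms $x\in I_i\cap[j-2,j+2]$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), sum \eqref{score} over the atoms above $a$ and subtract $\#\{T_i>a\}$. At an atom $x$, (i) and \eqref{score} give
\[
R(x)\le\hF(x,x+1]\sum_{i:x\in I_i}1/V(T_i)=\hF(x,x+1]/\hF\{x\}.
\]
This is a local form of the hazard comparison of Efron and Petrosian (1999). For atoms $x<t'$ it yields $\hF[x,t'+1]\le(1+1/R(x))\hF(x,t'+1]$. Multiplying over the atoms in $[t,t')$ proves the first bound in (ii), and reflection proves the second. In (iii), Lemma \ref{crit} gives $\Lambda_j\le2N_j$. By (ii), $\log V$ oscillates by at most $\Lambda_j$ on $[j-3,j+2]$. Now use \eqref{score} and
\begin{equation}\label{sandwich}
V(a-\tfrac12)/4\le K*\hF(a)\le2V(a-1)+2V(a).\qedhere
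\end{equation}
\end{proof}

Let $\cJ$ be the set of integers in $[\ell+4,L-\ell-4]$. For $j\in\cJ$ and $\rho\in\{r,\ell\}$, the \emph{$\rho$-block} consists of the points whose windows meet $[j-\rho,j+\rho]$. A \emph{$\rho$-completion} is a configuration that is admissible at $j$ and has the same $\rho$-block as $N$. The block determines $N_j$ and $\Lambda_j$. The next lemma says that it nearly determines $\xi_j$.

\begin{lemma}\label{local}
If each of $[j-\rho+4,j-4]$ and $[j+4,j+\rho-4]$ contains at least $h\ge1$ good integers, then any two $\rho$-completions $\omega,\omega'$ satisfy
\[
|\xi_j(\omega)-\xi_j(\omega')|\le C(kN_j^3e^{\Lambda_j})^{1/2}e^{-ch}.
\]
\end{lemma}

For a measure $A$ and $t\in(a-1,a]$ let $\varrho_A(a,t):=A(a,t+1]/A[t,t+1]$. Define
\[
S(a):=R(a)-\int_{(a-1,a]}\varrho_P(a,t)\,N^T(dt),\qquad \lambda_j:=\frac{12}{kp(j)q(j)}\int_{j-1/2}^{j+1/2}S(a)\,da .
\]
Then $\E S(a)=0$. Let $\lambda_j^0$ be $\lambda_j$ with $t+1-a$ in place of $\varrho_P(a,t)$, and let $\bar\xi_j$ be $\xi_j$ with $P$ in place of $\hF$.

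\begin{lemma}\label{linear}
For $j\in\cJ$ there is a random variable $U_j\ge0$ with $\E U_j^2\le C$ and the following property. If all integers within distance $r$ of $j$ are good, then every $r$-completion $\omega$ satisfies
\[
|\xi_j(\omega)-\bar\xi_j-\lambda_j|\le C(\delta^2+\delta s+U_j/k).
\]
Furthermore, $\E\lambda_j^0=\bar\xi_j+O(s^2)$.
\end{lemma}

The last lemma also covers the two ends of the age range, where the selection probability of an age falls to zero.

\begin{lemma}\label{ends}
Let $k\ge\log^{10}n$. W.h.p., for every interval $I_0\subset[0,L+1]$ of length $3$ there is a factor $c_0>0$ such that $|c_0\hF(I)-P(I)|\le C\delta\log k$ for all intervals $I\subset I_0$.
\end{lemma}

Lemmas \ref{local}--\ref{ends} are proved in Appendices \ref{applocal}--\ref{appends}.

\subsection{Proof of Theorem \ref{main}}

Let $\xi_j^{\rho}$ be the average of the supremum and the infimum of $\xi_j$ over all $\rho$-completions, and $\xi_j^\rho:=0$ if there is none. This is a function of the $\rho$-block alone, and it is universally measurable because the extrema are over Borel families. Its definition does not involve $p$ or $q$, and it changes sign when the block is reflected at $j$. Put $Y_j^\rho:=\xi_j^\rho-\bar\xi_j-\lambda_j$.

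\emph{Step 1: replacing $\xi_j(N)$ by $\xi^\ell_j$.} W.h.p.\ there are atoms below $1$ and above $L$, so $N$ is admissible at all $j\in\cJ$. As $k\ge c\log n$ and $L\le n$, w.h.p.\ every unit interval contains at most $Ck$ atoms, and so $N_j\le Ck$. If $k<\log^{10}n$, this gives $\Lambda_j\le C\log^{10}n$. Otherwise $\gamma=\log n$, all integers in $[4,L-4]$ are good w.h.p.\ by \eqref{bad}, and $\Lambda_j\le C$. Integers spaced $9$ apart are good independently. By Hoeffding's inequality, w.h.p.\ Lemma \ref{local} therefore applies at all $j\in\cJ$ with $\rho=\ell$ and $h\ge c\ell$. Hence, w.h.p.,
\begin{equation}\label{step1}
\sum_{j\in\cJ}|\xi_j(N)-\xi_j^\ell|\le1/n=o(\sigma_n).
\end{equation}

\emph{Step 2: second moments.} We claim that
\begin{equation}\label{step2}
\|Y_j^r\|_2+\|Y_j^\ell\|_2\le C(\delta^2+\delta s),\qquad\|Y_j^\ell-Y_j^r\|_2\le Ck^{-10}.
\end{equation}
Suppose that all integers within distance $\ell$ of $j$ are good. Then $R,R'\ge1$ on $[j-\ell,j+\ell]$, and an $\ell$-completion is obtained as follows. Let $a=j-\ell$ and choose $\eta>0$ such that $[a-\eta,a]$ contains no $X_i$ or $T_i$, as is almost surely possible. Add to the block two points with the common window $[a-1-\eta,a-\eta]$ and with atoms at its two endpoints. Do the mirrored thing at $j+\ell$. The result satisfies the criterion of Lemma \ref{crit}.

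Every $\ell$-completion is an $r$-completion, so $\xi_j^\ell$ and $\xi_j^r$ both lie between the extrema of $\xi_j$ over the $r$-completions. Lemma \ref{linear} bounds $Y_j^r$ and $Y_j^\ell$, and Lemma \ref{local} gives $|\xi_j^\ell-\xi_j^r|\le Ck^2e^{-cr}$. The complementary event has probability at most $C\ell e^{-c\gamma^2}$, and $|Y_j^\rho|\le C(1+N_j)$ always, by Lemma \ref{apriori}(iii). The Cauchy--Schwarz inequality completes the proof of \eqref{step2}. This step has not used the existence of $\hF$ for $N$ itself.

\emph{Step 3: expectations.} We claim that
\begin{equation}\label{step3}
|\E Y_j^\ell|\le C\gamma^2\ell^{3/2}s/\sqrt k .
\end{equation}
If $ks^2\ell^3>1$, this follows from \eqref{step2}. Otherwise $s\le k^{-1/2}$, and we compare with the homogeneous model $p\equiv p(j)$, $q\equiv q(j)$, with expectation $\E_0$. In that model the law of the block is invariant under reflection at $j$, so $\E_0\xi_j^\ell=0$. Also $\E_0\lambda_j^0=0$, and \eqref{step2}, applied to that model, gives $\E_0(\xi_j^\ell-\lambda_j^0)^2\le C\delta^4$. On the block the two intensities have ratio $1+O(s\ell)$ and mass $O(k\ell)$. By \eqref{chi} the likelihood ratio has variance at most $Cks^2\ell^3$, whence
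\[
|\E(\xi_j^\ell-\lambda_j^0)|\le C\delta^2\sqrt k\,s\,\ell^{3/2}.
\]
Since $\E\lambda_j=0$ and $\E\lambda_j^0=\bar\xi_j+O(s^2)$, \eqref{step3} follows.

\emph{Step 4: summing the remainders.} Blocks at distance $2\rho+2$ or more are disjoint. Split $\cJ$ into residue classes modulo $2\rho+2$ and apply Doob's inequality to each. It follows that the largest absolute partial sum of centred functions of the $\rho$-blocks has $L^2$ norm at most $C\sqrt{L\rho}$ times the largest $L^2$ norm of a term. Apply this to the centred versions of $Y^r_j$ and of $Y_j^\ell-Y_j^r$, and add \eqref{step3}. With all indices in $\cJ$,
\begin{equation}\label{step4}
\Big\|\max_j\Big|\sum_{j'\le j}Y^\ell_{j'}\Big|\Big\|_2\le C\sqrt{\frac Lk}\Big(\frac{\gamma^3}{\sqrt k}+\gamma^2s+k^{-4}+\gamma^2\ell^{3/2}\sqrt s\Big)=o(\sigma_n).
\end{equation}

\emph{Step 5: the linear term.} Let $\beta(a):=12/(kp(j)q(j))$ on $[j-\frac12,j+\frac12)$ for $j\in\cJ$, and $\beta:=0$ elsewhere. Put
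\[
\zeta(x,t):=\int_t^{t+1}\beta(a)\{\mathbf 1(x>a)-\varrho_P(a,t)\}\,da,\qquad\mathcal M(t):=\sum_{T_i\le t}\zeta(X_i,T_i).
\]
The summands are centred given $T_i$, so $\mathcal M$ is a martingale with independent increments. Its jumps are $O(1/k)=o(\sigma_n)$. For $t\in[\ell+7,L-\ell-7]$,
\[
\zeta(x,t)=\frac{12}{kp(t)q(t)}\big(x-t-\tfrac12+O(s)\big),
\]
and $X_i-T_i$ has conditional density $1+O(s)$ on $[0,1]$. Therefore
\[
\operatorname{Var}\mathcal M(y/s)=\frac{12}k\int_0^{y/s}\frac{dt}{p(t)q(t)}+O(\ell/k)=\sigma_n^2(\tau(y)+o(1)).
\]
The martingale central limit theorem (Ethier and Kurtz, 1986, Theorem 7.1.4) gives $\mathcal M(\cdot/s)/\sigma_n\dto B$. The difference $\sum_{j'\le j}\lambda_{j'}-\mathcal M(j-\frac12)$ is a sum of conditionally centred terms of size $O(1/k)$ over the $T_i\in(j-\frac12,j+\frac12]$. Its fourth moment is $O(k^{-2})$, so its maximum over $j$ is $O_p(L^{1/4}k^{-1/2})=o_p(\sigma_n)$.

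\emph{Step 6: conclusion.} Let $z:=\log(V/v)$ and $\tilde z:=\log(K*\hF/K*P)$. Then $Z_n(st)=z(t)-z(0)$ and $\xi_j(N)-\bar\xi_j=\tilde z(j+\frac12)-\tilde z(j-\frac12)$. By \eqref{step1}, \eqref{step4} and Step 5, uniformly in $j\in\cJ$,
\begin{equation}\label{step6}
\tilde z(j+\tfrac12)-\tilde z(\min\cJ-\tfrac12)=\mathcal M(j-\tfrac12)+o_p(\sigma_n).
\end{equation}
W.h.p.\ we have $|z(t)-z(t')|\le\eta_n$ and $|z(t)-\tilde z(a)|\le\eta_n$ for all $t,t'\in[0,L]$ and $a\in[1,L]$ with $|t-t'|\le1$ and $|t-a|\le1$. If $k<\log^{10}n$, this holds with $\eta_n=Ck$, by Lemmas \ref{crit} and \ref{apriori}(ii), \eqref{sandwich} and the count of atoms in Step 1. Otherwise it holds with $\eta_n=C\delta\log k$, by Lemma \ref{ends}. In both cases $\ell\eta_n=o(\sigma_n)$. Every $t\in[0,L]$ is within distance $\ell+5=o(L)$ of $\cJ$, and the limit of $\mathcal M$ is continuous. So \eqref{step6} gives $z(t)-z(0)=\mathcal M(t)+o_p(\sigma_n)$ uniformly on $[0,L]$, which proves (i).

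For (ii), let $I$ be an interval of length at most one, and let $I_0$ contain $I$ and the windows starting at $x\wedge L$, $x\in I$. Lemma \ref{ends} gives
\[
\Big|\hF(I)-\int_Ie^{z(x\wedge L)}P(dx)\Big|\le C\delta\log k\cdot\hF(I_0).
\]
Sum over a partition into unit intervals and normalise. Then $\|\hF-\tilde F\|_\infty\le C\delta\log k$ w.h.p. All estimates, including those in Appendix \ref{appexist}, use only the bounds on $p$ and $q$ and their limits, so the statement about sequences follows too.\qed

\section{Three Empirical Applications}\label{appl}

For Exponential durations with rate $\theta$ and Uniform births, the expected number of observations is $m\sim ns\int_0^Gfg$. The asymptotic standard error of $Z_n(G)$, which compares the oldest with the youngest age, becomes
\[
\sigma_n\sqrt{\tau(G)}\sim\frac{\sqrt{48}\,\sinh(\theta G/2)}{\theta s\sqrt m}.
\]
Table \ref{tab} evaluates this for the three data sets of Wei{\ss}bach and Wied (2020), at their estimates of $\theta$. It also gives the asymptotic size $ms\theta/(2e^{\theta G}-2)$ of the smallest expected interior risk set. These are values of limit formulas, not a reanalysis of the data, and they are only a rough guide when $G/s$ is as small as $6$ or $8$.

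\begin{table}[ht]\centering
\caption{Precision of the NPMLE predicted by Theorem \ref{main}}\label{tab}
\begin{tabular}{lccc}\hline\hline
 & insolvency & divorce & dementia\\ \hline
$G$, $s$ (years) & 24, 3 & 25, 1 & 55, 9\\
$m$ & 55,279 & 327 & 35,929\\
$\theta$ & 0.08 & 0.066 & 0.0055\\ \hline
smallest expected risk set & 1,100 & 2.6 & 2,500\\
standard error of $Z_n(G)$ & 0.14 & 5.4 & 0.11\\ \hline\hline
\end{tabular}
\end{table}

The insolvency and dementia designs support a nonparametric analysis. The divorce design does not, and is close to the limit of existence. Because the information is of order $ns^3$, five years of observation instead of one would improve it as much as a population 125 times larger.

\section{Discussion}\label{disc}

When $g$ is known, weighting each observation by its inverse selection probability estimates the mass of an interior age interval with variance of order $1/(ns)$. By Theorems \ref{phases} and \ref{opt}, the best variance without this knowledge is of order $1/(ns^3)$. So the variance inflation is of order $s^{-2}$, and it is due to the unknown births.

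Theorem \ref{opt}(i) also bears on the parametric model. Its second pair of densities turns an Exponential shape with rate $\theta$ into one with rate $\theta-\eta$ on the observable ages, and compensates by an exponential trend in the births. If $ns^3$ is bounded, no test detects this trend consistently. The assumption of Uniform births then needs support from outside the register.

Three limitations remain. Assumption (A4) excludes periods that shrink only logarithmically. Theorem \ref{exist} leaves open the boundary case $h_*ns^2\sim\log n$. Finally, independence of duration and birth date is used throughout.

\appendix

\section{Proofs of Lemma \ref{crit} and Theorem \ref{exist}}\label{appexist}

Draw an edge $i\to l$ if $X_l\in I_i$. The NPMLE exists uniquely if and only if this graph is strongly connected (Vardi, 1985; Xiao and Hudgens, 2019). If $R(X_l)=0$ at an atom other than the largest, then no edge leaves $\{i:X_i>X_l\}$, and similarly for $R'$.

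Conversely, assume the criterion. The vertices reachable from a given one form a set of consecutive atoms. Suppose there is an atom below this set, and let $x^-$ be the largest such atom. Some window $I_i$ with $X_i>x^-$ contains $x^-$. Then $i$ is not reachable, so $I_i$ also contains the smallest atom $x^+$ above the set, and $x^+-x^-\le1$. But the windows of the reachable vertices have length one and lie in the open interval $(x^-,x^+)$, a contradiction. By reflection there is no atom above the set either. This proves Lemma \ref{crit}.

Every atom above $L$, except the largest, has $R\ge1$. We have $\E R(x)\ge ckx$ on $[0,1]$ and $\E R(x)=kp(x)q(x)(1+O(s))/2$ on $[1,L]$. By Mecke's formula, the expected number of atoms $x\le L$ with $R(x)=0$ is
\[
\int_0^Le^{-\E R(x)}\nu^X(dx)\le C/k+CkL\,e^{-(1-o(1))kh_*/2}.
\]
Since $kL=G\sqrt{nk}$, this vanishes if $\liminf kh_*/\log n>1$. Reflection treats $R'$.

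If $\limsup kh_*/\log n<1$, there are $\varepsilon>0$ and a fixed closed interval of ages inside $(0,G)$ on which $kfg\le(1-2\varepsilon)\log n$ for large $n$. After rescaling it contains at least $c\sqrt{n/\log n}$ integers $a$. The events $\{R(a)=0\}$ are independent and have probability at least $n^{-(1-\varepsilon)/2}$, so w.h.p.\ one of them occurs. As $ns\to\infty$, w.h.p.\ there are atoms on both sides of the interval. The largest atom not exceeding $a$ then violates the criterion.\qed

\section{Proof of Lemma \ref{local}}\label{applocal}

The argument adapts the energy method for Saint-Venant's principle (Toupin, 1965) and the hole-filling iteration of Widman (1971).

Fix a configuration for which $\hF$ exists. Let $A$ be a measure with the same atoms as $\hF$ on the windows under consideration. Put $\varphi:=\log(d\hF/dA)$, $\pi_i':=A(\cdot\mid I_i)$ and $u_i:=\log(d\pi_i/d\pi_i')$. On $I_i$, the functions $u_i$ and $\varphi$ differ by a constant. Define
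\[
e_i:=\int\varphi\,d(\pi_i-\pi_i')=\int u_i(1-e^{-u_i})\,d\pi_i\ge0,\qquad\cE(J):=\sum_{T_i\in J}e_i .
\]
The amounts by which $A$ violates \eqref{score} and Lemma \ref{apriori}(i) are
\[
\epsilon(x):=1-\sum_i\pi_i'\{x\},\qquad\Phi(a):=R(a)-\sum_{a-1<T_i\le a}\pi_i'(a,\infty).
\]
An interval $J$ of length $|J|\ge1$ is \emph{regular} if
\begin{enumerate}[label=(R\arabic*),leftmargin=1.2cm]
\item each subinterval with length in $[\frac18,\frac14]$ contains between $ck$ and $Ck$ of the $T_i$;
\item $|u_i|\le C$ for $T_i\in J$;
\item $\pi_i\wedge\pi_{i'}$ has mass at least $c$ whenever $T_i,T_{i'}\in J$ and $|T_i-T_{i'}|\le\frac12$.
\end{enumerate}

\begin{lemma}\label{energy}
(i) For regular $J$ there is a number $c_J$ such that
\[
\sum_{T_i\in J}\int(\varphi-c_J)^2d\pi_i\le C|J|^2\cE(J).
\]
(ii) Let $a+1<b$, and let $(a-1,a]$ and $(b-1,b]$ be regular, with numbers $c_a,c_b$ from (i). Then
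\[
\cE(a,b-1]\le C\cE(a-1,a]+C\cE(b-1,b]+\sum_{a<X_l\le b}(\varphi(X_l)-c_b)\epsilon(X_l)+(c_b-c_a)\Phi(a).
\]
If no $T_i$ is at most $a$, this holds without the condition on $(a-1,a]$, with the first and last terms on the right omitted.
\end{lemma}

\begin{proof}
(i) Let $m_i:=\int\varphi\,d\pi_i$. By (R2), $\int(\varphi-m_i)^2d\pi_i\le\int u_i^2d\pi_i\le Ce_i$. Integrating against $\pi_i\wedge\pi_{i'}$ gives $(m_i-m_{i'})^2\le C(e_i+e_{i'})$ for the pairs in (R3). Cut $J$ into pieces as in (R1). In each piece choose the index with the smallest $e_i$; this value is at most $C\cE(\text{piece})/k$. Let $c_J$ be the first chosen mean. Chaining through adjacent pieces gives $(m_i-c_J)^2\le Ce_i+C|J|\cE(J)/k$ for all $T_i\in J$. Sum over the at most $C|J|k$ indices.

(ii) Let $\tilde\varphi$ equal $c_a$ on $(-\infty,a]$, $\varphi$ on $(a,b]$ and $c_b$ on $(b,\infty)$. Consider the sum of $\int\tilde\varphi\,d(\pi_i-\pi_i')$ over $T_i\in(a-1,b]$. Each $\pi_i-\pi_i'$ has total mass zero, and
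\[
\tilde\varphi-c_b=(\varphi-c_b)\mathbf 1_{(a,b]}+(c_a-c_b)\mathbf 1_{(-\infty,a]}.
\]
By \eqref{score} and Lemma \ref{apriori}(i), the sum therefore equals the last two terms in (ii). On the other hand, the indices with $T_i\in(a,b-1]$ contribute exactly $\cE(a,b-1]$. For $T_i\in(a-1,a]$ we have $|\pi_i-\pi_i'|\le C|u_i|\pi_i$, and $|\tilde\varphi-c_a|\le|\varphi-c_a|$ on $I_i$. By Cauchy--Schwarz and (i), these indices contribute at most $C\cE(a-1,a]$ in absolute value. The same applies at $b$.
\end{proof}

To prove Lemma \ref{local}, let $\hF$ and $A$ be the estimators for $\omega$ and $\omega'$. Then $\epsilon$ and $\Phi$ vanish on $[j-\rho+4,j+\rho-4]$. At a good integer $a$ in this range both configurations are admissible, $\Lambda_a\le C$, and $d(x)$ is of order $k$ for $|x-a|\le2$. By Lemma \ref{apriori}(iii), $\pi_i\{x\}$ and $\pi_i'\{x\}$ lie between $c/k$ and $C/k$ for all atoms $x\in I_i\cap[a-2,a+2]$. Intervals of length $\frac12$ there contain at least $ck$ atoms. Hence $(a-1,a]$ is regular.

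Order the good integers as $a_h<\dots<a_1<j<b_1<\dots<b_h$ and let $\cE_\iota:=\cE(a_\iota,b_\iota-1]$. Lemma \ref{energy}(ii) gives $\cE_h\le Ck$, and $\cE_\iota\le C(\cE_{\iota+1}-\cE_\iota)$ for $\iota<h$. Thus $\cE_\iota\le\frac C{C+1}\cE_{\iota+1}$, and $\cE_1\le Cke^{-ch}$.

All windows that meet $[j-2,j+2]$ contribute to $\cE_1$. For an atom $x\in I_i\cap[j-2,j+2]$, Lemma \ref{apriori}(iii) gives
\[
e_i\ge\min(\pi_i\{x\},\pi_i'\{x\})\,u_i(x)^2\ge e^{-\Lambda_j}N_j^{-1}u_i(x)^2.
\]
Consecutive atoms share a window, because $R\ge1$ at the smaller one. So $\varphi$ oscillates by at most $2N_j(N_je^{\Lambda_j}\cE_1)^{1/2}$ on $[j-2,j+2]$. This oscillation bounds $|\xi_j(\omega)-\xi_j(\omega')|$.\qed

\section{Proof of Lemma \ref{linear}}\label{applinear}

We now take $A=\mu$, the estimator one would use if the births were known.

\begin{lemma}\label{oracle}
Let $j\ge0$ be an integer and $J_h:=(j-h-1,j+h]\cap(0,\infty)$. Suppose that $J_{r-4}$ is regular, and that either $j>r$ or all $T_i$ are positive. Suppose that for all integers $a\in J_{r-4}$,
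\begin{equation}\label{source}
\sum_{a-1<X_l\le a}\epsilon(X_l)^2\le C\gamma^2,\qquad|\Phi(a)|\le C\gamma\sqrt k .
\end{equation}
Then, for some $c_0>0$, the total variation of $c_0\hF-\mu$ on $[j-2,j+2]$ is at most $C\gamma(\sum_{|X_l-j|\le2}\mu\{X_l\}^2)^{1/2}$.
\end{lemma}

\begin{proof}
Let $\cE_h:=\cE(J_h)$. For $4\le h\le r-4$ take $a=\max(j-h,0)$ and $b=j+h$. By Lemma \ref{energy}(i), (R1) and the triangle inequality, $k(c_b-c_{J_h})^2\le Ch^2\cE_h$, and likewise for $c_a$ if $a>0$. With \eqref{score}, it follows that $\sum_{a<X_l\le b}(\varphi(X_l)-c_b)^2\le Ch^3\cE_h$. Lemma \ref{energy}(ii) and \eqref{source} now give
\[
\cE_{h-1}\le C(\cE_h-\cE_{h-1})+Ch^2\gamma\,\cE_h^{1/2}.
\]
Hence $\cE_{h-1}\le\vartheta\cE_h+Ch^4\gamma^2$ with a constant $\vartheta<1$. Since $\cE_{r-4}\le Crk$, iteration yields $\cE_3\le Crk\vartheta^{r-7}+C\gamma^2\le C\gamma^2$.

Rescale $\hF$ so that $\varphi$ has mean zero over the atoms in $[j-2,j+2]$. By Lemma \ref{energy}(i) and \eqref{score}, the sum of $\varphi^2$ over these atoms is at most $C\gamma^2$. By (R2), $\varphi$ has bounded oscillation on each window, and by (R1) and (R3) any two of these atoms are joined by a bounded chain of windows with common atoms. So $|\varphi|\le C$ there. The total variation is $\sum|e^{\varphi(X_l)}-1|\mu\{X_l\}$, and Cauchy--Schwarz finishes the proof.
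\end{proof}

Consider an $r$-completion as in Lemma \ref{linear}. We have $\mu(I_i)=v(T_i)+O(\delta)$ for $T_i\in J_{r-4}$. So the weights $\pi_i'\{x\}$ are of order $1/k$, and regularity follows as in Appendix \ref{applocal}. Further,
\begin{equation}\label{eps}
\epsilon(x)=1-(1+O(\delta))\frac{\kappa[x-1,x]}{w(x)},
\end{equation}
which is $O(\delta)$. Also $\varrho_\mu=\varrho_P+O(\delta)$, and $\E R(a)=\int_{a-1}^a\varrho_P\,d\nu^T$. By goodness and \eqref{parts}, $\Phi(a)=S(a)+O(k\delta)=O(k\delta)$. This verifies \eqref{source}. The quantities $\xi_j$ and $\varrho_{\hF}$ do not depend on the total mass of $\hF$. By Lemma \ref{oracle} we may thus assume that $\hF-\mu$ has total variation $O(\delta)$ on $[j-2,j+2]$.

Let $|a-j|\le\frac12$. For a signed measure $H$ and $t\in(a-1,a]$ put
\[
\psi_H(t):=(a-t)H(a,t+1]-(t+1-a)H[t,a].
\]
Suppose that $H=A-P$ satisfies $|H(I)|\le\eta$ for all intervals $I\subset[j-2,j+2]$, with $\eta$ small. Since $\varrho_P=t+1-a+O(s)$,
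\begin{equation}\label{lin1}
\varrho_A-\varrho_P=\frac{(1-\varrho_P)H(a,t+1]-\varrho_PH[t,a]}{A[t,t+1]}=\frac{\psi_H(t)}{p(j)}+O(\eta^2+\eta s).
\end{equation}
By Fubini's theorem, for all $a$ other than the atoms of $H$,
\begin{equation}\label{lin2}
\int_{a-1}^a\psi_H(t)\,dt=\frac12\int\operatorname{sign}(x-a)(1-|x-a|)_+^2\,H(dx)=\frac{(K*H)'(a)}{12}.
\end{equation}
As $K*P=p(j)+O(s)$ and $(K*P)'=O(s)$, while $K*H$ and $(K*H)'$ are $O(\eta)$,
\begin{equation}\label{lin3}
\Big(\log\frac{K*A}{K*P}\Big)'(a)=\frac{(K*H)'(a)}{p(j)}+O(\eta^2+\eta s).
\end{equation}

Take $A=\hF$ and $\eta=C\delta$. By Lemma \ref{apriori}(i) and \eqref{lin1}, with integrals over $(a-1,a]$,
\[
S(a)=\int(\varrho_{\hF}-\varrho_P)\,dN^T=\frac1{p(j)}\int\psi_H\,dN^T+O(k\delta^2+k\delta s).
\]
We replace $N^T$ by $\nu^T$, using $\psi_H=\psi_{\hF-\mu}+\psi_{\mu-P}$. The first function has supremum and variation $O(\delta)$, so by \eqref{parts} it causes an error $O(k\delta^2)$. The second causes the error
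\[
U(a):=\int\psi_{\mu-P}\,d(N^T-\nu^T).
\]
This is a double integral against $N-\nu$ of a deterministic kernel $\chi$ that is $O(1/k)$ and is supported on pairs of points in $[j-4,j+4]^2$. Its diagonal part is at most $CN_j/k$ in absolute value. Its off-diagonal part is a Wiener--It\^o integral, with second moment at most $2\iint\chi^2d\nu\,d\nu\le C$ (Last and Penrose, 2017, Chapter 12). So $U_j:=\int_{j-1/2}^{j+1/2}|U(a)|\,da$ has $\E U_j^2\le C$.

The density of $\nu^T$ is $kp(j)q(j)(1+O(s))$. With \eqref{lin2} and \eqref{lin3} we obtain
\[
\frac{12\,S(a)}{kp(j)q(j)}=\Big(\log\frac{K*\hF}{K*P}\Big)'(a)+O\big(\delta^2+\delta s+|U(a)|/k\big).
\]
Integration over $a$ proves the first claim. For the second, let $A$ be $p(j)$ times Lebesgue measure, so that $\eta=Cs$, $\varrho_A=t+1-a$ and $K*A$ is constant. The integrand in $\lambda_j^0$ has expectation $\int(\varrho_P-\varrho_A)\,d\nu^T$. By \eqref{lin1}--\eqref{lin3} this equals $kp(j)q(j)\{(\log K*P)'(a)/12+O(s^2)\}$.\qed

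\section{Proof of Lemma \ref{ends}}\label{appends}

Here $\gamma=\log n$, and w.h.p.\ all integers in $[4,L-4]$ are good. By reflection it suffices to treat $I_0\subset[j-2,j+2]$ with an integer $0\le j\le L/2+2$. Goodness of $4$ controls $N^X$, $N^T$ and $\kappa$ on all of $[0,7]$. What remains is the range $x\le1$, where $w(x)$ is of order $x$. With $x_0:=k^{-2/3}$, the following hold w.h.p.
\begin{itemize}
\item[(a)] There is no atom below $x_0$. Indeed, the expected number is $O(k^{-1/3})$.
\item[(b)] $ckx\le R(x)\le d(x)\le Ckx$ on $[x_0,1]$. We have $d(x)=N^T[0,x]$, and $R(x)\ge N((\frac12,1]\times[0,x])$ for $x\le\frac12$. Both are Poisson processes in $x$ with rate of order $k$, and $kx_0\to\infty$, so the strong law applies. For $x\ge\frac12$ use $R(x)\ge N((1,2]\times[0,\frac12])$.
\item[(c)] $\sup_{x\le1}|\mu[0,x]-P[0,x]|\le\delta$. The martingale $(\mu-P)[x_0,x]$ has variance at most $C\int_{x_0}^1dx/(kx)=o(\delta^2)$, and $P[0,x_0]=o(\delta)$. Use (a) and Doob's inequality.
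\item[(d)] $\sum_{X_l\le1}\mu\{X_l\}^2\le(\log k)^2/k$ and $\sum_{X_l\le1}(\kappa[0,X_l]/w(X_l)-1)^2\le\gamma^2$. By Mecke's formula the sums over $[x_0,1]$ have expectations $O(k^{-1}\log k)$ and at most
\[
C\int_{x_0}^1kx\Big(\frac1{kx}+\frac1{(kx)^2}\Big)dx\le C,
\]
respectively. Use (a) and Markov's inequality.
\end{itemize}
By (a)--(c), $\sum_{X_l\le1}1/R(X_l)\le C\mu[0,1]\le C$. For $t\ge0$, Lemma \ref{apriori}(ii) involves $R'$ only above $1$. So $\log V$ has bounded oscillation on every unit interval in $[0,L/2+r]$. By \eqref{score} and (b), $\pi_i\{x\}$ is of order $1/(kw(x))$, and by (c) so is $\pi_i'\{x\}$. This gives (R2). These weights are at least $c/k$, and every interval of length $\frac12$ contains at least $ck$ atoms, which gives (R3). Condition (R1) follows from goodness.

By (c), formula \eqref{eps} and the bound on $\Phi(a)$ for integers $a\ge1$ remain valid, so (d) yields \eqref{source}. Lemma \ref{oracle} and (d) show that $c_0\hF-\mu$ has total variation at most $C\delta\log k$ on $[j-2,j+2]$. Finally, $\mu(I)=P(I)+O(\delta)$ by (c) and goodness.\qed

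\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bamio, D. and de U\~na-\'Alvarez, J. (2026). Smoothing spline density estimation from doubly truncated data. arXiv:2601.09576.
\item Barbour, A.D. and Hall, P. (1984). On the rate of Poisson convergence. \emph{Math. Proc. Cambridge Philos. Soc.} 95, 473--480.
\item Brox, T. (1986). A one-dimensional diffusion process in a Wiener medium. \emph{Ann. Probab.} 14, 1206--1218.
\item Chen, Y. (2023). Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821.
\item de U\~na-\'Alvarez, J. and Van Keilegom, I. (2021). Efron--Petrosian integrals for doubly truncated data with covariates: An asymptotic analysis. \emph{Bernoulli} 27, 249--273.
\item Efron, B. and Petrosian, V. (1999). Nonparametric methods for doubly truncated data. \emph{J. Amer. Statist. Assoc.} 94, 824--834.
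\item Ethier, S.N. and Kurtz, T.G. (1986). \emph{Markov Processes: Characterization and Convergence}. Wiley.
\item Kiefer, J. and Wolfowitz, J. (1958). On the deviations of the empiric distribution function of vector chance variables. \emph{Trans. Amer. Math. Soc.} 87, 173--186.
\item Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\item Mordant, G. (2024). The entropic optimal (self-)transport problem: Limit distributions for decreasing regularization with application to score function estimation. arXiv:2412.12007.
\item Shen, P.-S. (2010). Nonparametric analysis of doubly truncated data. \emph{Ann. Inst. Statist. Math.} 62, 835--853.
\item Toupin, R.A. (1965). Saint-Venant's principle. \emph{Arch. Rational Mech. Anal.} 18, 83--96.
\item van der Vaart, A.W. and Wellner, J.A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
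\item Vardi, Y. (1985). Empirical distributions in selection bias models. \emph{Ann. Statist.} 13, 178--203.
\item Wei{\ss}bach, R. and Wied, D. (2020). Truncating the Exponential with a Uniform distribution. arXiv:2005.12556.
\item Widman, K.-O. (1971). H\"older continuity of solutions of elliptic systems. \emph{Manuscripta Math.} 5, 299--308.
\item Woodroofe, M. (1985). Estimating a distribution function with truncated data. \emph{Ann. Statist.} 13, 163--177.
\item Xiao, J. and Hudgens, M.G. (2019). On nonparametric maximum likelihood estimation with double truncation. \emph{Biometrika} 106, 989--996.
\end{list}

\end{document}
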